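\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\numberwithin{equation}{section}

\begin{document}
\title{Three dimensional reflecting Brownian motions whose stationary tails have a superpolynomial prefactor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Every stationary marginal tail of a two dimensional semimartingale reflecting Brownian motion (SRBM) is asymptotic to $Ct^{p}e^{-\alpha t}$. Dai, Dawson and Zhao state the same form for a three-node tandem queue and propose their tools for general SRBMs. We show that this form fails for general SRBMs already in dimension three, even as an upper bound. Under an explicit algebraic condition (a critical spiral), which holds on a hypersurface of the parameter space, the tail of a weighted total content is $\exp\{-t+\gamma\log^2(t/\log t)+O(\log t)\}$. The constant $\gamma$ is explicit, and every $\gamma>0$ occurs. For one example, a ring of three nodes with independent inputs, we obtain the exact tail asymptotics of each buffer, up to a positive nonconstant periodic function that is not given in closed form. The examples are not tandem queues.
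\end{abstract}

{\small\noindent{\bf MSC(2020):} 60K25, 60J65, 60F10.}

\section{Introduction}

Semimartingale reflecting Brownian motions (SRBMs) approximate queueing networks in heavy traffic. Their stationary distributions are rarely explicit, so much work has gone into their tails. Dai and Miyazawa \cite{DM} settled the two dimensional case: in every nonnegative direction, the marginal tail is asymptotic to
\begin{equation}\label{form}
Ct^{p}e^{-\alpha t},
\end{equation}
with $p\in\{-\frac32,-\frac12,0,1\}$. See \cite{MR} for the earlier two-node tandem case and \cite{F} for a recent survey.

Less is known in higher dimensions. Miyazawa and Kobayashi \cite{MK} conjectured the value of the decay rate, and Sarantsev \cite{S} gave exponential upper bounds. Dai, Dawson and Zhao \cite{DDZ} brought the kernel method to a three-node Brownian tandem queue. They state \eqref{form} with $p\in\{-\frac32,-\frac12,0\}$ for the third buffer, and they expect their tools to be useful for SRBMs of any dimension. Their approach ends with a Tauberian-like theorem, which needs a singularity of power type.

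This paper gives a limit to such an extension. Consider the \emph{ring}
\begin{equation}\label{ring}
L_i(t)=L_i(0)+B_i(t)-t+Y_{i-1}(t)+Y_i(t),\qquad i=1,2,3,\quad Y_0=Y_3,
\end{equation}
where the $B_i$ are independent standard Brownian motions and $Y_i$ is the regulator at node $i$. In a tandem, an idle node withholds work from the next node. Here it creates work for the next node, and the line is closed. We prove that the ring is positive recurrent and that in stationarity
\begin{equation}\label{exact}
\P(L_1>t)\sim Q(n)\,\frac{t^{1/\log 4}}{\sqrt{2\pi\log_4t}}\;\kappa^{n}\,2^{n(n-1)}\,e^{-2t/3},
\qquad n=\log_4\frac{t}{\log_4t}
\end{equation}
(Theorem \ref{T2}). Here $\kappa$ is an explicit constant and $Q$ is positive, periodic and nonconstant. The factor in front of $e^{-2t/3}$ is $\exp\{(1+o(1))\log^2t/(2\log4)\}$. No exponent $p$ therefore makes \eqref{form}, with the true decay rate, an upper bound. To our knowledge no such SRBM has appeared in the literature, and by \cite{DM} three is the smallest dimension in which one can exist.

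Symmetry is not the cause. Theorem \ref{T1} gives an algebraic condition on the data under which a weighted total content has the prefactor $\exp\{\gamma\log^2(t/\log t)\}$, up to powers of $t$. Like the case $p=-\frac12$ in \cite{DDZ}, the condition needs only one equation among the parameters. Moreover every $\gamma>0$ occurs, so no fixed multiple of $\log^2 t$ bounds the logarithm of the prefactor for all three dimensional SRBMs.

The following heuristic is not used in the proofs. The ring reaches level $t$ along a spiral on the boundary of the octant, and each leg multiplies the size by $4$. Sliding along an axis has the same exponential cost as spiralling. At size $s$ there are thus about $s$ equally good places to leave the axis, and $\prod_{4^j\le t}4^{-j}t$ is about $\exp\{\log^2t/(2\log4)\}$.

The closest earlier work is that of El Kharroubi et al.\ \cite{EK} and Liang and Hasenbein \cite{LH}, who found that spirals can be optimal in the large deviations problem for an SRBM in the octant. Spiralling fluid paths go back to Bernard and El Kharroubi, whose example is \eqref{ring} with $3Y_{i-1}$ in place of $Y_{i-1}$; see \cite{BDH}. These works do not study prefactors. For polling models, Duffield \cite{D} related the exponents in \eqref{form} to fixed points of a recursion for the transform. Expansions of the type \eqref{exact} are classical in Mahler's partition problem \cite{M,dB}.

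Our proof of \eqref{exact} has three steps. (i) With one variable frozen, the kernel equation is a Wiener--Hopf problem, a relative of the planar boundary value problem in \cite{FR}. Its solution leaves one unknown function of one variable. (ii) A curve on the kernel gives a closed functional equation for this function. (iii) We solve the equation near its fixed point and invert by the saddle point method. No result of \cite{DDZ} is used.

Section 2 introduces the model and the spiral condition, and Section 3 proves the general estimate. Sections 4, 5 and 6 carry out the three steps for the ring. Section 7 contains concluding remarks.

\section{Model and Preliminaries}

Indices are taken modulo $3$, the $e_i$ are the unit vectors, and vector inequalities are componentwise. We write $f\asymp g$ if $f/g$ lies between two positive constants. Roots and logarithms are principal.

Let $X$ be a Brownian motion in $\R^3$ with drift $\mu$ and positive definite covariance $\Sigma$. Let $R=[R^1,R^2,R^3]$ have unit diagonal and be completely-$\mathcal S$, meaning that each principal submatrix maps some positive vector to a positive vector. The SRBM is
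\[
L(t)=L(0)+X(t)+RY(t)\in\R^3_+,
\]
where $Y_i$ is continuous and nondecreasing, starts at $0$, and increases only when $L_i=0$. A \emph{fluid path} solves the same problem with $\mu t$ in place of $X(t)$. Let $\mathcal A$ be the generator of $X$. We use three known facts.
\begin{itemize}
\item[(a)] For each initial law, $(L,Y)$ exists and is unique in law \cite{TW}.
\item[(b)] If every fluid path tends to $0$, then $L$ is positive recurrent with a unique stationary distribution $\pi$ \cite{DW}.
\item[(c)] In that case the measures $\nu_i(\cdot)=\E_\pi\int_0^1 1_{\{L(s)\in\cdot\}}dY_i(s)$ on the faces $\{z_i=0\}$ are finite and nonzero, and for $f\in C_b^2(\R^3_+)$
\begin{equation}\label{bar0}
\int\mathcal Af\,d\pi+\sum_i\int\ip{R^i}{\nabla f}\,d\nu_i=0.
\end{equation}
See \cite{DH}. The masses of the $\nu_i$ form the vector $-R^{-1}\mu$, which is positive by \cite[Appendix C]{BDH}.
\end{itemize}
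We also write $L$ for a vector with law $\pi$. Let $\phi$ and $\phi_i$ be the moment generating functions of $\pi$ and $\nu_i$. Note that $\phi_i(\theta)$ does not depend on $\theta_i$. Put
\[
H(\theta)=-\ip{\mu}{\theta}-\tfrac12\ip{\theta}{\Sigma\theta},\qquad H_i(\theta)=\ip{\theta}{R^i}.
\]
For $\tau\in(0,\infty)^3$ define
\[
\theta^i=\tau-H_i(\tau)e_i,\qquad b^i=\mu+\Sigma\theta^i,\qquad w^i=b^i-b^i_iR^i .
\]
Then $\theta^i$ lies on the plane $H_i=0$. In the coordinates $(\theta_{i-1},\theta_{i+1})$ on this plane, the gradient of $H$ at $\theta^i$ is $-(w^i_{i-1},w^i_{i+1})$.

\begin{defn}
The data satisfy the \emph{spiral condition} with rate vector $\tau\in(0,\infty)^3$ if $H(\tau)>0$ and, for every $i$,
\begin{equation}\label{spiral}
H_i(\tau)>0,\qquad H(\theta^i)=0,\qquad w^i_{i-1}<0<w^i_{i+1},\qquad H_{i-1}(\theta^i)\le0 .
\end{equation}
The index $i$ is \emph{critical} if $H_{i-1}(\theta^i)=0$. Let $k$ be the number of critical indices, and put
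\[
\rho_i=\frac{w^i_{i+1}}{|w^i_{i-1}|},\qquad \rho=\rho_1\rho_2\rho_3,\qquad \gamma=\frac{k}{2\log\rho}.
\]
\end{defn}

Since $H(\theta^i)=0$, we have $\ip{w^i}{\tau}=\ip{b^i}{\theta^i}=\frac12\ip{\theta^i}{\Sigma\theta^i}>0$. Hence
\begin{equation}\label{expand}
\rho_i\tau_{i+1}>\tau_{i-1},\qquad\rho>1,\qquad H(\lambda\theta^i)=\tfrac12\lambda(1-\lambda)\ip{\theta^i}{\Sigma\theta^i}.
\end{equation}

\begin{lem}\label{L-bar}
Under the spiral condition, $L$ is positive recurrent. For $\Re\theta<\tau$ the functions $\phi,\phi_i$ are finite and analytic, and
\begin{equation}\label{bar}
H(\theta)\phi(\theta)=\sum_iH_i(\theta)\phi_i(\theta).
\end{equation}
\end{lem}

\begin{proof}
We use a sum of exponentials as a Lyapunov function, in the spirit of \cite{DSW}. A $2\times2$ matrix with unit diagonal fails to be completely-$\mathcal S$ exactly when its off-diagonal entries are negative with product at least $1$. This is invariant under transposition. So there are vectors $d^i$ with $d^i_{i+1}=0$ for which $d^i_i$, $d^i_{i-1}$, $H_i(d^i)$ and $H_{i-1}(d^i)$ are positive. Put
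\[
\ell^*=(1-2\eps)\tau,\qquad \ell^i=(1-\eps)\theta^i-\eps^2d^i .
\]
For small $\eps>0$, \eqref{spiral} and \eqref{expand} give
\begin{equation}\label{ell}
\begin{gathered}
H(\ell^*)>0,\qquad H(\ell^i)>0,\qquad H_i(\ell^i)=-\eps^2H_i(d^i),\qquad H_{i-1}(\ell^i)<0,\\
\ell^i_j>\max(\ell^*_j,\ell^{i-1}_j)\quad\text{for }j\ne i .
\end{gathered}
\end{equation}
Let $W(z)=e^{\ip{\ell^*}{z}}+\sum_ie^{\ip{\ell^i}{z}}$. Its sublevel sets in $\R_+^3$ are compact, and $\ip{\mu}{\nabla W}\le\mathcal AW\le-cW$ for some $c>0$. Consider $\ip{R^i}{\nabla W}$ on the face $z_i=0$. The terms from $\ell^i$ and $\ell^{i+1}$ are negative, and the term from $\ell^i$ dominates the other two at infinity. Thus
\begin{equation}\label{face}
\ip{R^i}{\nabla W(z)}\le-e^{\ip{\ell^*}{z}}\qquad\text{if }z_i=0\text{ and }W(z)>C,
\end{equation}
for some $C$. It follows that every fluid path $z(\cdot)$ eventually stays in $\{W\le C\}$. Since $\lambda z(\cdot/\lambda)$ is a fluid path for every $\lambda>0$, we get $z(t)\to0$, and (b) applies.

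Take smooth concave $h_n$ with $h_n'=1$ on $[0,n]$ and $h'_n=0$ on $[n+1,\infty)$. Then $h_n(W)\in C^2_b$ and $\mathcal Ah_n(W)\le-ch_n'(W)W$. By \eqref{bar0} and \eqref{face},
\[
c\int h_n'(W)W\,d\pi+\sum_i\int h_n'(W)e^{\ip{\ell^*}{z}}d\nu_i
\]
is bounded in $n$. So $\phi(\ell^*)$ and $\phi_i(\ell^*)$ are finite for all small $\eps$. Finally, \eqref{bar0} gives \eqref{bar} for $\Re\theta\le0$, and analyticity extends it to $\Re\theta<\tau$.
\end{proof}

\section{Tail Behaviour under a Critical Spiral}

In this section we assume the spiral condition and use \eqref{bar} only at real points. As in \cite{DM,MR}, the information comes from the signs of its coefficients. Let
\[
M_j(\eps)=\E\, e^{(\tau_j-\eps)L_j}.
\]
We first compare the two faces that meet along an axis.

\begin{lem}\label{L-corner}
We have $H_{i+1}(\theta^i)>0$ for every $i$. Moreover, if $\theta_j=\tau_j-\eps$, then as $\eps\downarrow0$
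\[
\phi_{j-1}(\theta)\asymp\phi_{j+1}(\theta)\asymp M_j(\eps),
\]
uniformly for $\theta_{j\pm1}$ in compact subsets of $(-\infty,\tau_{j\pm1})$.
\end{lem}

\begin{proof}
The hypotheses are invariant under cyclic relabelling, so take $j=2$ and $i=3$. Write $\theta=(x,y,z)$. In the plane $y=\tau_2$, the set $E=\{H\ge0\}$ is a solid ellipse with $\tau$ in its interior. Let $\Gamma$ be the part of its boundary where $x<\tau_1$ and $z<\tau_3$. This is an open arc with endpoints $\theta^1$ and $\theta^3$.

On the line $H_1=0$ in this plane, $H$ is a concave function of $z$ that vanishes at $\tau_3$ with slope $-w^1_3>0$. So the line misses the convex set $E\cap\{z<\tau_3\}$. Since $H_1(\tau)>0$, we get $H_1>0$ on that set, which contains $\Gamma$ and $\theta^3$. This proves the first claim. Next, the segment from $\tau$ to a point of $\Gamma$ crosses the chord $[\theta^1,\theta^3]$ before reaching $\Gamma$. As $H_3(\tau)>0$ and $H_3\le0$ on the chord, we get $H_3<0$ on $\Gamma$.

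Now let $y=\tau_2-\eps$, $A(z)=\phi_1(0,y,z)$ and $B(x)=\phi_3(x,y,0)$. These functions are nondecreasing and log-convex, and they are locally bounded away from $0$ uniformly in $\eps$. Fix
\[
\theta^1_1<x_0<x_1<\tau_1,\qquad \theta^3_3<z_0<z_1<\tau_3 .
\]
Near the two ends of $\Gamma$ choose points $(x,z)$ and $(x',z')$ with $x<x_0$, $z>z_1$, $x'>x_1$ and $z'<z_0$. Move them by $O(\eps)$ so that they lie on $H(\cdot,y,\cdot)=0$. At these points \eqref{bar} reads $H_1A+H_3B=O(1)$, because $\phi_2$ does not depend on $y$. Hence $A(z)\asymp B(x)$ and $A(z')\asymp B(x')$, which gives
\[
A(z_1)\le CB(x_0)\le CB(x_1)\le C^2A(z_0)\le C^2A(z_1).
\]
So $\log A$ has a bounded increment on $[z_0,z_1]$. By convexity, its slope is bounded to the left of $z_0$. The same holds for $\log B$. Since $x_0,z_0$ may be arbitrarily close to $\tau_1,\tau_3$, all values of $A$ and $B$ on compact sets are comparable to $A(0)$.

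Finally, fix two values $\lambda<1$ close to $1$. At $(\lambda\tau_1,y,\lambda\tau_3)$ all four coefficients in \eqref{bar} are positive and bounded away from $0$, so $\phi(\lambda\tau_1,y,\lambda\tau_3)\asymp A(0)$. The same convexity argument, in $\lambda$, extends this to $\lambda=0$.
\end{proof}

\begin{lem}\label{L-growth}
For every $j$, $\ \log M_j(\eps)=\gamma\log^2\eps+O(|\log\eps|)$ as $\eps\downarrow0$.
\end{lem}

\begin{proof}
Near $\theta^i$, the curve $H=H_i=0$ has a parametrization $\theta(\eps)$ with
\[
\theta_{i+1}=\tau_{i+1}-\eps,\qquad \theta_{i-1}=\tau_{i-1}-T_i(\eps),\qquad T_i(\eps)=\rho_i\eps+O(\eps^2).
\]
For small $\eps>0$ we have $\theta(\eps)<\tau$, and \eqref{bar} becomes
\begin{equation}\label{leg}
-H_{i-1}(\theta)\,\phi_{i-1}(\theta)=H_{i+1}(\theta)\,\phi_{i+1}(\theta).
\end{equation}
The coordinate $\theta_i$ stays near $\theta^i_i<\tau_i$. So Lemma \ref{L-corner} gives $H_{i+1}(\theta)\asymp1$, $\phi_{i-1}(\theta)\asymp M_{i+1}(\eps)$ and $\phi_{i+1}(\theta)\asymp M_{i-1}(T_i(\eps))$.

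If $i$ is not critical, then $-H_{i-1}(\theta)\asymp1$. If $i$ is critical, the linear form $H_{i-1}$ vanishes at $\theta^i$. On the plane $H_i=0$ it is then a multiple of $\theta_{i+1}/\tau_{i+1}-\theta_{i-1}/\tau_{i-1}$. By \eqref{leg} it is negative at $\theta(\eps)$, and so \eqref{expand} gives $-H_{i-1}(\theta)\asymp\eps$.

Combining the three relations \eqref{leg}, we find $\eps_0>0$ and a map $\widetilde T(\eps)=\rho\eps+O(\eps^2)$ with
\[
M_j(\eps)\asymp\eps^{-k}M_j(\widetilde T(\eps)),\qquad 0<\eps\le\eps_0 .
\]
Iterate until the argument exceeds $\eps_0$. The iterates grow geometrically, so their relative errors are summable and the $m$th iterate is $\asymp\rho^m\eps$. There are $N=|\log\eps|/\log\rho+O(1)$ steps, and
\[
\log M_j(\eps)=k\sum_{m=0}^{N-1}\bigl(|\log\eps|-m\log\rho\bigr)+O(N)=\gamma\log^2\eps+O(|\log\eps|).\qedhere
\]
\end{proof}

\begin{lem}\label{L-taub}
Let $Z$ be a real random variable and $\alpha,c>0$. Suppose that $M(\eps)=\E e^{(\alpha-\eps)Z}$ satisfies $\log M(\eps)=c\log^2\eps+O(|\log\eps|)$ as $\eps\downarrow0$. Then $G(s)=e^{\alpha s}\P(Z>s)$ satisfies
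\[
\log\sup_{0\le s\le t}G(s)=c\log^2\frac{t}{\log t}+O(\log t).
\]
\end{lem}

\begin{proof}
Take $\eps=A t^{-1}\log t$ with $A$ fixed. Markov's inequality gives $G(s)\le e^{\eps s}M(\eps)$, which proves the upper bound. Using it with $\eps/2$ for $s>t$, we get
\[
M(\eps)\le1+\alpha\int_0^\infty e^{-\eps s}G(s)\,ds\le1+\alpha t\sup_{0\le s\le t}G(s)+\frac{2\alpha}{\eps}\,t^{-A/2}M(\eps/2).
\]
By hypothesis $M(\eps/2)\le\eps^{-C}M(\eps)$ for small $\eps$. If $A>2C+2$, the last term is $o(M(\eps))$, and the lower bound follows.
\end{proof}

We can now prove the first main result.

\begin{thm}\label{T1}
Suppose that the spiral condition holds with $k\ge1$ critical indices. Then $L$ is positive recurrent and, as $t\to\infty$,
\begin{equation}\label{main1}
\log\P\bigl(\ip{\tau}{L}>t\bigr)=-t+\gamma\log^2\frac{t}{\log t}+O(\log t).
\end{equation}
For each coordinate $j$,
\begin{equation}\label{main2}
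\log\sup_{0\le s\le t}e^{\tau_js}\,\P(L_j>s)=\gamma\log^2\frac{t}{\log t}+O(\log t).
\end{equation}
In particular, none of these four tails is asymptotic to a function of the form \eqref{form}.
\end{thm}

\begin{proof}
Lemmas \ref{L-growth} and \ref{L-taub} give \eqref{main2}. By Lemma \ref{L-corner},
\begin{equation}\label{source}
\phi_{i+1}\bigl((1-\eps)\theta^i\bigr)\asymp M_{i-1}(\tau_{i-1}\eps).
\end{equation}
Apply \eqref{bar} at $\ell^*$ and then at each $\ell^i$. The inequalities \eqref{ell} give
\[
\phi(\ell^*)\le C\sum_i\phi_i(\ell^*)\le C\sum_i\phi_i(\ell^i)\le C'\eps^{-2}\sum_i\phi_{i+1}\bigl((1-\eps)\theta^i\bigr).
\]
By \eqref{source}, Lemma \ref{L-growth} and Markov's inequality with $\eps=t^{-1}\log t$, the upper bound in \eqref{main1} follows.

For the lower bound, take a critical $i$ and put $U=\ip{\theta^i}{L}\le\ip{\tau}{L}$. Both $H_i$ and $H_{i-1}$ vanish at $\lambda\theta^i$. So \eqref{expand} and \eqref{bar} give, for a constant $c>0$,
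\[
\E e^{\lambda U}=\frac{c\,\phi_{i+1}(\lambda\theta^i)}{1-\lambda},\qquad0<\lambda<1 .
\]
By \eqref{source}, Lemma \ref{L-taub} applies to $U$ with rate $1$ and coefficient $\gamma$. The same identity shows that $U$ is distributed as the sum of some variable $\xi$ and an independent unit exponential. Thus $e^t\P(U>t)=\E\min(e^t,e^\xi)$ is nondecreasing and equals its running supremum.
\end{proof}

\begin{cor}\label{C1}
{\rm(i)} Let $-2<a<1$ and $-1<2\sigma<1+a$. Take $\mu=-(1,1,1)'$ and $R^i=e_i+e_{i+1}+ae_{i-1}$, and let $\Sigma$ have unit diagonal and all other entries $\sigma$. Then Theorem \ref{T1} applies with $k=3$ and $\tau=\alpha(1,1,1)'$, where
\[
\alpha=\frac{2(1-a)}{3+2a+a^2-2\sigma(1+2a)},\qquad
\frac1{\gamma}=2\log\frac{2(1-\sigma)(2+a)}{(1-a)(1+a-2\sigma)} .
\]
Every $\gamma\in(0,\infty)$ occurs. The ring \eqref{ring} is the case $a=\sigma=0$, with $\alpha=2/3$ and $\gamma=1/(2\log4)$.

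{\rm(ii)} In the space of all data $(\Sigma,\mu,R)$, the set to which Theorem \ref{T1} applies contains a nonempty real-analytic submanifold of codimension one.
\end{cor}

\begin{proof}
(i) The matrix $\Sigma$ is positive definite. The matrix $R$ is completely-$\mathcal S$, because its row sums are positive and each $2\times2$ principal submatrix has an off-diagonal entry $1$. By symmetry it suffices to check $i=1$. We have $H_1(\tau)=(2+a)\alpha$ and $\theta^1=\alpha(-1-a,1,1)'$, so $H_3(\theta^1)=0$. The equation $H(\theta^1)=0$ gives the stated $\alpha>0$. Direct computation then gives
\[
H(\tau)=\frac{3\alpha^2(2+a)(1+a-2\sigma)}{2(1-a)},\quad w^1_2=\alpha(1-\sigma)(2+a),\quad w^1_3=-\frac\alpha2(1-a)(1+a-2\sigma).
\]
This proves the spiral condition and the formula for $\gamma$. The ratio $\rho_1$ tends to $\infty$ as $2\sigma\uparrow1+a$. It tends to $3/(1-a)$ as $2\sigma\downarrow-1$, and this limit tends to $1$ as $a\downarrow-2$. The parameter set is connected, so $\rho_1$ takes every value in $(1,\infty)$.

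(ii) The Jacobian in $\tau$ of the equations $H(\theta^i)=0$ has rows $-w^i$. Its determinant is $-\prod_iw^i_{i+1}-\prod_iw^i_{i-1}$, which is nonzero since $\rho>1$. So $\tau$ is an analytic function of the data near the ring, and the strict inequalities in the spiral condition persist.

It remains to show that the functions $g_i=H_{i-1}(\theta^i)$ have independent differentials at the ring, for then $\{g_1=0,\ g_2<0,\ g_3<0\}$ is the required set. Keep $\Sigma=I$ and $\tau=\frac23(1,1,1)'$, take $R^i=e_i+r_ie_{i+1}$, and solve the linear equations $H(\theta^i)=0$ for $\mu$. This is possible near $r=(1,1,1)$, where the $\theta^i$ are linearly independent. Then $g_i=\frac23(1-r_{i-1}r_i)$, and the Jacobian in $r$ is invertible there.
\end{proof}

\section{Kernel Equation and Analytic Continuation for the Ring}

From now on $L$ is the ring \eqref{ring} and $\alpha=2/3$. Put $\psi(y,z)=\phi_1(0,y,z)$. By uniqueness, the stationary process is invariant under cyclic shifts of the coordinates. So for real parts less than $\alpha$, \eqref{bar} reads
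\begin{equation}\label{rbar}
H(x,y,z)\phi(x,y,z)=(x+y)\psi(y,z)+(y+z)\psi(z,x)+(z+x)\psi(x,y),
\end{equation}
where $2H=3-(1-x)^2-(1-y)^2-(1-z)^2$.

\subsection{Factorization of the Kernel Equation}

Let $S=\{0<\Re y<2\}$ and $S_0=\{0<\Re y<\alpha\}$. On $S$ we have $\Re(y-y^2/2)>0$, and we define
\[
u=u(y)=\sqrt{y-y^2/2},\qquad r=\sqrt{1+u^2},\qquad\beta=\frac{1+y}{r},\qquad v_0=\beta^2-1 .
\]
Since $2r^2=(y+\sqrt3-1)(\sqrt3+1-y)$ and $|\arg(y+\sqrt3-1)|\ge|\arg(1+y)|$, we have $\Re\beta>0$. Parametrize $H(\cdot,y,\cdot)=0$ by
\[
x(v)=1-r\sqrt{1+v},\qquad z(v)=x(-v).
\]
If $\Re\xi,\Re\eta>0$, then $\Re(\sqrt\xi\sqrt\eta)\ge\sqrt{\Re\xi\,\Re\eta}$. This follows from the identity $(ac-bd)^2-(a^2-b^2)(c^2-d^2)=(ad-bc)^2$. Therefore
\begin{equation}\label{rex}
\Re x(v)<1-\sqrt{1+\Re v}\qquad\text{for }\Re v>-1 .
\end{equation}
Also $x(v_0)=-y$, and
\begin{equation}\label{coef}
(x+y)(2+y-x)=r^2(v_0-v),\qquad x+z=-rK(v),
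\end{equation}
where $K(v)=\sqrt{1+v}+\sqrt{1-v}-2/r$. The dependence on $y$ is suppressed.

All estimates in this subsection, except those for $G_\pm$, are uniform for $y$ in a closed vertical substrip of $S$. On such a substrip $|r|\asymp1+|y|$ and $\inf|r|>1$. So there is $\delta\in(0,\frac14)$ such that $\Re K$ is positive and bounded away from $0$ on $|\Re v|\le2\delta$. There
\[
\Lambda(v)=\log K(v)-\tfrac14\log\bigl(4(1-v^2)\bigr)
\]
is even, analytic and $O((1+|v|)^{-1/2})$. With vertical lines oriented upwards, put
\[
K_+(v)=\bigl(2(1+v)\bigr)^{1/4}\exp\Bigl\{\frac1{2\pi i}\int_{\Re\xi=-2\delta}\frac{\Lambda(\xi)}{v-\xi}\,d\xi\Bigr\}.
\]
Cauchy's formula gives $K(v)=K_+(v)K_+(-v)$ on $|\Re v|\le\delta$. On $\Re v\ge-\delta$ the function $K_+$ is analytic in $(y,v)$ and $|K_+(v)|\asymp(1+|v|)^{1/4}$. It is positive for real $y$ and $v$.

With $x=x(v)$ and $z=z(v)$, define
\begin{gather*}
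G_-(v)=\frac{(v_0-v)\,\psi(y,z)}{K_+(-v)},\qquad G_+(v)=\frac{2+y-x}{r}\,K_+(v)\,\psi(x,y),\\
J(v)=-\frac{(y+z)(2+y-x)}{r^2K_+(-v)}\,\psi(z,x).
\end{gather*}
The functions $G_\pm$ require $y\in S_0$. The key point is that, by \eqref{rex}, $J$ is defined for \emph{all} $y\in S$. It is $O((1+|v|)^{3/4})$ on $|\Re v|\le\delta$. Hence
\[
E_\pm(v)=\frac1{2\pi i}\int_{\Re\xi=\mp\delta}J(\xi)\Bigl(\frac1{\xi-v}-\frac1{\xi-1}\Bigr)d\xi,\qquad\pm\Re v>-\delta,
\]
is analytic in $(y,v)$ and is $O((1+|v|)^{3/4}\log(2+|v|))$ on $\pm\Re v\ge0$. By Cauchy's theorem, $K_+$ and $E_\pm$ do not depend on the choice of $\delta$.

\begin{lem}\label{L-WH}
There is an analytic function $F$ on $S_0$ such that
\begin{equation}\label{WH}
G_\pm(v)=F(y)+E_\pm(v)\qquad\text{for }y\in S_0,\ \pm\Re v\ge0 .
\end{equation}
\end{lem}

\begin{proof}
Multiply \eqref{rbar} by $(2+y-x)/(r^2K_+(-v))$ and use \eqref{coef}. This gives $G_--G_+=J$ on $|\Re v|<\delta$. By the residue theorem, also $E_--E_+=J$ there. For fixed $y$, \eqref{rex} shows that $G_\pm$ is analytic and $O((1+|v|)^{3/4})$ on $\pm\Re v>-\delta$. So $G_--E_-$ and $G_+-E_+$ define one entire function of $v$, which is $o(|v|)$ and hence constant.
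\end{proof}

We take $\Phi(y)=\psi(-y,y)$, $y\in S_0$, as the single unknown.

\begin{lem}\label{L-lin}
There are functions $A_1,D_1,A_2,D_2$ analytic on $S$, with $A_1,A_2>0$ on $(0,2)$, such that on $S_0$
\begin{equation}\label{lin}
\psi(y,-u(y))=A_1(y)\Phi(y)+D_1(y),\qquad\phi(0,y,0)=A_2(y)\Phi(y)+D_2(y).
\end{equation}
Moreover
\begin{equation}\label{kappa}
\kappa:=\frac49A_1(\alpha)=\frac{10}{27}\exp\Bigl\{\frac2\pi\int_0^\infty\frac{\log(\Re\sqrt{13+12is}-3)}{1+s^2}\,ds\Bigr\}.
\end{equation}
\end{lem}

\begin{proof}
We evaluate \eqref{WH} at three points.

\emph{The point $v_0$.} For $y\in S$ put
\[
(A_0,D_0)=\begin{cases}\bigl(2\beta K_+(v_0),\ E_+(v_0)\bigr),&\Re v_0\ge0,\\[2pt]
\bigl(2\beta K(v_0)/K_+(-v_0),\ E_-(v_0)-J(v_0)\bigr),&\Re v_0\le0 .\end{cases}
\]
In the second line the formula for $J$ makes sense, because $x(v_0)=-y$ and $\Re z(v_0)<0$. Each line is analytic near its set, and the two agree near $\{\Re v_0=0\}$. So $A_0$ and $D_0$ are analytic on $S$. For real $y$ we have $v_0=(y+3y^2/2)/r^2>0$, so $A_0>0$. For $y\in(0,\alpha)$, \eqref{WH} gives
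\begin{equation}\label{F}
F=A_0\Phi-D_0,
\end{equation}
and this extends to $S_0$ by analyticity.

\emph{The point $v_1=-2/(u+u^{-1})$.} Here $\Re v_1<0$ since $\Re u>0$. We have $z(v_1)=-u$ for real $y$, and hence on $S$. Also $r^2(v_0-v_1)=(y+u)(2+y-u)$. This has no zero in $S$, because $u=2+y$ forces $\Re y=-1$. Now \eqref{WH} and \eqref{F} give the first identity in \eqref{lin}, with $A_1=A_0K_+(-v_1)/(v_0-v_1)$.

\emph{The point $v_2=1-r^{-2}$.} Here $\Re v_2>0$. Put $x_2=x(v_2)$. Then $\Re x_2<0$, $H(x_2,y,0)=0$ and $(x_2+y)(2+y-x_2)=2y^2$. Use \eqref{rbar} at $(x_2,y,0)$ together with \eqref{WH}, and then \eqref{rbar} at $(0,y,0)$:
\begin{equation}\label{marg}
\begin{gathered}
\psi(y,0)=\frac{-x_2r\,(F+E_+(v_2))}{2y^2K_+(v_2)}-\frac{2+y-x_2}{2y}\,\psi(0,x_2),\\
(1-y/2)\,\phi(0,y,0)=\psi(y,0)+\psi(0,0).
\end{gathered}
\end{equation}
With \eqref{F}, this is the second identity in \eqref{lin}.

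At $y=\alpha$ we have $r=\sqrt{13}/3$, $\beta=5/\sqrt{13}$ and $v_0=-v_1=12/13$. Thus $A_1(\alpha)=\beta K_+(v_0)^2/v_0$. Since $|K_+(is)|^2=K(is)$ for real $s$, Poisson's formula for $\log|K_+|$ gives \eqref{kappa}.
\end{proof}

\subsection{Analytic Continuation}

Let $T(y)=1-\sqrt{1-2y^2}$. Then $H(-y,y,T(y))=0$, and $u(T(y))=y$ whenever $y$ and $T(y)$ lie in $S$. The only fixed points of $T$ are $0$ and $\alpha$. On $S_0$ we have $\Re(1-2y^2)>1/9$, so $\Re T<\alpha$. Hence \eqref{rbar} gives
\begin{equation}\label{rec}
\Phi(y)=\frac{y+T(y)}{y-T(y)}\,\psi(T(y),-y),\qquad y\in S_0 .
\end{equation}

\begin{lem}\label{L-cont}
The functions $\Phi(y)$ and $\phi(0,y,0)$ continue analytically to $S\setminus[\alpha,2)$. The function $\Phi$ stays bounded as $y\to4/3$ with $\Im y>0$. In closed substrips of $S$, $\phi(0,y,0)=O(1/|y|)$ as $|\Im y|\to\infty$.
\end{lem}

\begin{proof}
Let $S^h=\{y\in S:\Im y>h\}$. On $S^2$ we again have $\Re T<\alpha$, so \eqref{rec} continues $\Phi$ to $S^2$.

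Suppose that $\Phi$ has been continued to $S_0\cup S^{4h}$ with $h>0$, and let $y\in S^h$. Then $\Re T<1$, and the imaginary part of $T-T^2/2=y^2$ is
\[
(1-\Re T)\Im T=2\Re y\,\Im y .
\]
If $\Re T\ge\alpha$, then $\Re y\ge\alpha$, so $\Im T\ge4\Im y$ and $T\in S^{4h}$. Thus $S^h$ is covered by the open sets $\{\Re T<\alpha\}$ and $\{T\in S^{4h}\}$. Define $\Phi$ on the first by \eqref{rec}. On the second, use \eqref{rec} with $A_1(T)\Phi(T)+D_1(T)$ in place of $\psi(T,-y)$. The two definitions agree on the overlap by \eqref{lin}. Induction and complex conjugation give the continuation of $\Phi$, and \eqref{lin} gives that of $\phi(0,y,0)$.

As $y\to4/3$ from above, $T(y)\to1+i\sqrt{23}/3$. The function $\Phi$ is analytic at that point, which proves the second claim.

As $|\Im y|\to\infty$, we have $v_0\to-3$ and $v_2\to1$. Since $G_-(v_0)=0$, \eqref{WH} gives $F=-E_-(v_0)$ for $y\in S_0$ with $|\Im y|$ large. This persists for the continuation \eqref{F}, so $F=O(1)$. As $x_2$ and $r$ are $O(|y|)$, \eqref{marg} gives the last claim.
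\end{proof}

\section{Singularity Analysis}

For $0<y<\alpha$ we have $y<u(y)<\alpha$. So \eqref{rec} at $u(y)$ and \eqref{lin} give the closed equation
\begin{equation}\label{fe}
\Phi(y)=\chi(y)\,\Phi(u(y))+\eta(y),\qquad\chi=\frac{u-y}{(u+y)A_1},\quad\eta=-\frac{D_1}{A_1}.
\end{equation}
Its coefficients are analytic near $(0,2)$, and $\chi$ vanishes at the fixed point $\alpha$ of $u$. This zero is what rules out a singularity of power type.

Since $u'(\alpha)=1/4$, Koenigs' theorem \cite[Theorem 8.2]{Mi} gives a conformal map $\zeta$ near $\alpha$, real on the real axis, with
\[
\zeta(y)=\alpha-y+O((\alpha-y)^2),\qquad\zeta(u(y))=\zeta(y)/4 .
\]
By the definition of $\kappa$, $\chi\sim\zeta/(4\kappa)$ at $\alpha$. Define
\[
h(s)=\kappa^{n}2^{n(n+1)}\quad\text{with }n=-\log_4s,\qquad\text{so that}\qquad h(s)=\frac{s}{4\kappa}\,h(s/4).
\]

\begin{lem}\label{L-sing}
For $y\notin[\alpha,2)$ near $\alpha$,
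\begin{equation}\label{local}
\Phi(y)=\Phi_0(y)+m(y)\,h(\zeta(y))\,P\bigl(-\log_4\zeta(y)\bigr).
\end{equation}
Here $\Phi_0$ and $m$ are analytic at $\alpha$, and $m(\alpha)=1$. The function $P$ is analytic on $|\Im n|<\pi/\log4$, has period $1$, and is positive on $\R$.
\end{lem}

\begin{proof}
Let $u_j$ be the $j$th iterate of $u$. Work on a neighbourhood $\{|\zeta|<\delta\}$ so small that $|\chi|\le\frac12$ and $\chi/\zeta$ has no zero. There
\[
\Phi_0=\sum_{j\ge0}(\eta\circ u_j)\prod_{l<j}\chi\circ u_l,\qquad m=\prod_{j\ge0}\frac{4\kappa\,\chi\circ u_j}{\zeta\circ u_j}
\]
converge uniformly, and $m$ has no zero. The function $\Phi_0$ solves \eqref{fe}.

The slit neighbourhood is connected and is mapped into itself by $u$, so $\Phi$ solves \eqref{fe} on it. Both $\Phi-\Phi_0$ and $m\cdot(h\circ\zeta)$ then satisfy $g=\chi\cdot(g\circ u)$. Their quotient is invariant under $u$, which gives \eqref{local} with $P$ periodic. By \eqref{rec}, $\Phi(y)\to+\infty$ as $y\uparrow\alpha$. Hence $P>0$ on $\R$.
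\end{proof}

\begin{lem}\label{L-acc}
There is no $y_1>\alpha$ such that $\Phi$ continues analytically from above across all of $(\alpha,y_1)$. In particular, $P$ is not constant.
\end{lem}

\begin{proof}
Suppose otherwise, and take the largest such $y_1\le4/3$. Let $\Phi^+$ be the boundary value from above. For $y\in(\alpha,4/3)$ we have $\alpha<u(y)<y$. So the real-analytic function $\Phi^+$ satisfies \eqref{fe} near $\alpha$, and therefore on all of $(\alpha,y_1)$. If $y_1<4/3$, the right side of \eqref{fe} would continue $\Phi$ across $y_1$. Hence $y_1=4/3$.

Let $y\uparrow4/3$, so that $u(y)\downarrow\alpha$. We have $\chi(4/3)\ne0$, and $\Phi^+(y)$ stays bounded by Lemma \ref{L-cont}. By \eqref{fe}, $g=\Phi^+-\Phi_0$ is bounded just to the right of $\alpha$. But $|g|\le2^{-j}|g\circ u_j|$ there for every $j$, so $g=0$. By the identity theorem $P=0$, contrary to Lemma \ref{L-sing}.

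If $P$ were constant, \eqref{local} would give a continuation of the kind just excluded.
\end{proof}

\section{Exact Tail Asymptotics for the Ring}

\begin{thm}\label{T2}
The ring \eqref{ring} is positive recurrent. Let $\kappa$ be given by \eqref{kappa}. There is a positive, nonconstant, real-analytic function $Q$ of period $1$ such that, for $j=1,2,3$ and $t\to\infty$,
\[
\P(L_j>t)\sim Q(n)\,\frac{t^{1/\log 4}}{\sqrt{2\pi\log_4t}}\;\kappa^{n}\,2^{n(n-1)}\,e^{-2t/3},
\qquad n=\log_4\frac{t}{\log_4t}.
\]
The dominant singularity $2/3$ of $\E e^{yL_j}$ is a limit of other singularities of its analytic continuation.
\end{thm}

\begin{proof}
Positive recurrence follows from Corollary \ref{C1}. The last claim follows from Lemma \ref{L-acc} and \eqref{lin}. By symmetry we may take $j=2$.

Let $N(s)=\phi(0,\alpha-s,0)/(\alpha-s)$. For $0<\Re s<\alpha$, this is the two-sided Laplace transform of $e^{\alpha t}\P(L_2>t)$. By Lemma \ref{L-cont}, it is analytic on $\{-4/3<\Re s<\alpha\}\setminus(-4/3,0]$ and is $O(|s|^{-2})$ at infinity in closed substrips. So
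\begin{equation}\label{inv}
e^{\alpha t}\,\P(L_2>t)=\frac1{2\pi i}\int_{\Re s=1/3}N(s)e^{ts}\,ds .
\end{equation}
Put $Q=A_2(\alpha)P/\alpha$. Since $\zeta(\alpha-s)=s(1+O(s))$, we have $h(\zeta(\alpha-s))=h(s)(1+O(|s\log s|))$. By \eqref{lin} and \eqref{local},
\[
N(s)=N_0(s)+h(s)\bigl(Q(-\log_4s)+o(1)\bigr)
\]
as $s\to0$, uniformly in $|\arg s|\le3\pi/4$, with $N_0$ analytic at $0$.

Let $\ell=\log_4t$ and $\eps=\ell/t$, so that $n=-\log_4\eps=\ell-\log_4\ell$. The definition of $h$ gives
\begin{equation}\label{harc}
h(\eps e^{i\varphi})=h(\eps)\exp\Bigl\{-i\varphi\bigl(n+\log_4(2\kappa)\bigr)-\frac{\varphi^2}{2\log4}\Bigr\}.
\end{equation}
Fix a small $\delta>0$. Move the contour in \eqref{inv} to the union of three parts:
\begin{itemize}
\item the arc $|s|=\eps$, $|\arg s|\le3\pi/4$;
\item the two segments $\arg s=\pm3\pi/4$, $\eps\le|s|\le\delta$;
\item the two half-lines $\Re s=-\delta/\sqrt2$, $|\Im s|\ge\delta/\sqrt2$.
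\end{itemize}
The half-lines contribute $O(e^{-\delta t/\sqrt2})$. So does $N_0$ on the arc and segments, by Cauchy's theorem. On the segments $|h(s)|\le h(|s|)\le h(\eps)$, so $N-N_0$ contributes $O(h(\eps)/t)=O(\eps h(\eps))$ there. By \eqref{harc}, its contribution on the arc is
\[
\frac{\eps h(\eps)e^{\ell}}{2\pi}\int_{-3\pi/4}^{3\pi/4}
\exp\bigl\{\ell(e^{i\varphi}-1)-in\varphi+O(|\varphi|)\bigr\}\Bigl(Q\Bigl(n-\frac{i\varphi}{\log4}\Bigr)+o(1)\Bigr)d\varphi .
\]
The integrand is $O(e^{-c\ell\varphi^2})$, the function $Q$ is uniformly continuous on the strip involved, and $\ell-n=o(\sqrt\ell)$. Substitute $\varphi=\omega/\sqrt\ell$ and use dominated convergence. This yields
\[
e^{\alpha t}\,\P(L_2>t)=\frac{\eps h(\eps)e^{\ell}}{\sqrt{2\pi\ell}}\bigl(Q(n)+o(1)\bigr).
\]
Finally $\eps h(\eps)=\kappa^n2^{n(n-1)}$, $e^\ell=t^{1/\log4}$ and $\min_{\R}Q>0$.
\end{proof}

\section{Concluding Remarks}

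For the ring, the first two components of the programme in \cite{DDZ}, the functional equation and the analytic continuation, can be carried out in full. The Tauberian-like step cannot, because the dominant singularity is neither of power type nor isolated. Adding independent one dimensional SRBMs gives such examples in every dimension $d\ge3$. We end with two comments on scope.
\begin{enumerate}
\item Our examples have feedback and positive off-diagonal reflection entries. They say nothing against the conjecture in \cite{DDZ} on $n$-node tandem queues. They show that a proof of \eqref{form} in dimension three or more must use structure beyond positive recurrence.
\item Corollary \ref{C1} is a lower bound on the largest possible prefactor. We do not know whether every positive recurrent three dimensional SRBM has a prefactor of at most $\exp\{C\log^2t\}$, with $C$ depending on the data.
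\end{enumerate}

\begin{thebibliography}{99}\small
\bibitem{BDH} M. Bramson, J. G. Dai and J. M. Harrison, Positive recurrence of reflecting Brownian motion in three dimensions, \emph{Ann. Appl. Probab.} 20 (2010), 753--783.
\bibitem{dB} N. G. de Bruijn, On Mahler's partition problem, \emph{Indag. Math.} 10 (1948), 210--220.
\bibitem{DDZ} H. Dai, D. A. Dawson and Y. Q. Zhao, Exact tail asymptotics for a three dimensional Brownian-driven tandem queue with intermediate inputs, arXiv:1807.08425 (the version discussed here); \emph{ESAIM Probab. Stat.} 26 (2022), 26--68.
\bibitem{DH} J. G. Dai and J. M. Harrison, Reflected Brownian motion in an orthant: numerical methods for steady-state analysis, \emph{Ann. Appl. Probab.} 2 (1992), 65--86.
\bibitem{DM} J. G. Dai and M. Miyazawa, Reflecting Brownian motion in two dimensions: exact asymptotics for the stationary distribution, \emph{Stoch. Syst.} 1 (2011), 146--208.
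\bibitem{D} N. G. Duffield, Exponents for the tails of distributions in some polling models, \emph{Queueing Syst.} 26 (1997), 105--119.
\bibitem{DSW} P. Dupuis, A. D. Sezer and H. Wang, Dynamic importance sampling for queueing networks, \emph{Ann. Appl. Probab.} 17 (2007), 1306--1346.
\bibitem{DW} P. Dupuis and R. J. Williams, Lyapunov functions for semimartingale reflecting Brownian motions, \emph{Ann. Probab.} 22 (1994), 680--702.
\bibitem{EK} A. El Kharroubi, A. Yaacoubi, A. Ben Tahar and K. Bichard, Variational problem in the non-negative orthant of $\R^3$: reflective faces and boundary influence cones, \emph{Queueing Syst.} 70 (2012), 299--337.
\bibitem{F} S. Franceschi, How to study reflected Brownian motion in a quadrant via kernel functional equations? A short survey, arXiv:2606.06187.
\bibitem{FR} S. Franceschi and K. Raschel, Integral expression for the stationary distribution of reflected Brownian motion in a wedge, \emph{Bernoulli} 25 (2019), 3673--3713.
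\bibitem{LH} Z. Liang and J. J. Hasenbein, Optimal paths in large deviations of symmetric reflected Brownian motion in the octant, \emph{Stoch. Syst.} 3 (2013); arXiv:1208.1971.
\bibitem{M} K. Mahler, On a special functional equation, \emph{J. London Math. Soc.} 15 (1940), 115--123.
\bibitem{Mi} J. Milnor, \emph{Dynamics in One Complex Variable}, 3rd ed., Princeton University Press, 2006.
\bibitem{MK} M. Miyazawa and M. Kobayashi, Conjectures on tail asymptotics of the marginal stationary distribution for a multidimensional SRBM, \emph{Queueing Syst.} 68 (2011), 251--260.
\bibitem{MR} M. Miyazawa and T. Rolski, Tail asymptotics for a L\'evy-driven tandem queue with an intermediate input, \emph{Queueing Syst.} 63 (2009), 323--353.
\bibitem{S} A. Sarantsev, Reflected Brownian motion in a convex polyhedral cone: tail estimates for the stationary distribution, arXiv:1509.01781.
\bibitem{TW} L. M. Taylor and R. J. Williams, Existence and uniqueness of semimartingale reflecting Brownian motions in an orthant, \emph{Probab. Theory Related Fields} 96 (1993), 283--317.
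\end{thebibliography}
\end{document}
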